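# On Bayesian PCA with Missing Values: Automatic Dimensionality Selection for Every Balanced Observation Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian PCA (VB-PCA) is often applied to incomplete data because it prunes unnecessary components. The known proofs that it finds the correct dimensionality, however, rely on an analytic solution for complete data. In this paper, we give such a guarantee with missing values, for the global solution with learned prior and noise variances. We assume that the data follow the Gaussian factor model with a fixed true dimensionality, that every row and column has on the order of $d$ observed entries, and that the number of fitted components is below $d$ by a polylogarithmic factor. The observed positions are otherwise arbitrary, and may even make matrix completion impossible. We first show that, once $d$ and the signal-to-noise ratio per row exceed a polylogarithmic level, exactly the true number of learned variances are large and the rest are negligible. We next show that the rest are exactly zero under a further condition. It holds if a constant fraction of the entries is observed, or if the pattern is uniformly random and the signal-to-noise ratio per entry is bounded. Both results hold with and without column-wise independence.

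## 1. Introduction

Probabilistic PCA (Tipping & Bishop, 1999) describes a data matrix as a noisy product of two factors. Its variational Bayesian treatment (Bishop, 1999) offers *automatic dimensionality selection* (ADS): one starts with too many components, and learning removes the surplus.

Nakajima et al. (2011) compared VB-PCA with two relatives. One is partially Bayesian PCA (PB-PCA), which integrates out one factor exactly. The other is *simple-VB-PCA*, whose posterior is column-wise independent. They recommended the latter, and left missing values and the role of column-wise independence as future work. For complete data, the two VB solutions were later shown to coincide (Nakajima et al., 2013) and to recover the true dimensionality (Nakajima et al., 2015).

Those proofs reduce the problem to one scalar problem per singular value, and this reduction fails when entries are missing. Yet incomplete data are a principal use of the method (Lim & Teh, 2007; Raiko et al., 2007; Babacan et al., 2012). The available theory gives convergence rates for tempered variational posteriors (Alquier & Ridgway, 2020; Chérief-Abdellatif, 2019), but does not identify the selected dimensionality.

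Outside the Bayesian framework, spectral rank estimators have been analyzed for randomly placed observations (Keshavan & Oh, 2009; Saade et al., 2015; Bordenave et al., 2023). Results for deterministic patterns include completion under a spectral gap (Bhojanapalli & Jain, 2014) and rank determination without noise (Ashraphijuo et al., 2017).

We study the *global* empirical VB solution with no constraint on the estimated factors. We assume data drawn from the model, a small true dimensionality, a model size somewhat below the number of observations per row, and a *balanced* pattern, in which rows and columns have comparable numbers of observations. We show the following three facts:

- **The dimensionality is identified for every balanced pattern.** Polylogarithmically many observations per row and a polylogarithmic signal-to-noise ratio per row suffice. No randomness, spectral gap or connectivity of the pattern is required.
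- **Pruning is exact** if the pattern is also sufficiently dense, or is scattered and the signal-to-noise ratio per entry is moderate.
- **Column-wise independence is harmless.** Under the same conditions, it changes neither conclusion and has a lower-order effect on the free energy.

To our knowledge, the first fact was not previously known for any estimator in the noisy setting. Our proof replaces the analytic solution with an analysis of the *approximation error* of VB. This error is large for a component near the noise level and small for the true model.

Section 2 formulates the problem, and Section 3 states the result. Sections 4 and 5 contain the proof. Section 6 discusses its scope, and Section 7 concludes.

## 2. Formulation

### 2.1. Probabilistic PCA with Missing Values

Let $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$. We write $a_h,b_h$ for their columns and $A_m,B_l\in\mathbb R^H$ for their rows. Under the prior $\phi$, the entries of $\theta=(A,B)$ are independent standard Gaussians. The model is

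$$
U=BDA^\top,\qquad D=\mathrm{diag}(c_1,\dots,c_H),\qquad Y_{lm}=U_{lm}+\sqrt v\,Z_{lm}\quad\text{for }(l,m)\in\Omega, \tag{1}
$$

where $c_1\ge\dots\ge c_H\ge0$, $v>0$, and $Z$ is independent standard Gaussian noise. The $h$-th loading vector is $c_hb_h$, with prior variance $c_h^2$. We write $\|X\|_\Omega^2=\sum_\Omega X_{lm}^2$, and $p_{c,v}$ for the densities of the model.

The pattern $\Omega$ is fixed. Let $\Omega_l$ be the set of columns observed in row $l$, and $\Omega_m$ the set of rows observed in column $m$. Their sizes are $d_l$ and $d_m$. We call $\Omega$ *$\beta$-balanced* if all $d_l$ and $d_m$ lie in $[d,\beta d]$. We put $n=|\Omega|/d$, so that $n/\beta\le L,M\le n$ and $d\le n$.

We call a balanced pattern *scattered* if, for each integer $t\ge1$, every submatrix with at most $t$ rows and $t$ columns contains at most $\beta(t^2d/n+t\log n)$ observed entries.

Suppose that $L/M$ is bounded above and below, and that entries are observed independently with probability $p\gg(\log M)/M$. Chernoff's inequality and a union bound show that $\Omega$ is then balanced and scattered, with constant $\beta$ and $d\asymp pM$, with probability tending to one.

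### 2.2. Empirical Variational Bayesian Inference

The free energy of a trial distribution $q$ is

$$
\begin{aligned}
F(q,c,v)&=\frac{|\Omega|}2\log(2\pi v)+\frac{\mathbb E_q\|Y-U\|_\Omega^2}{2v}+\mathrm{KL}(q\|\phi)\\
&=-\log p_{c,v}(Y)+\mathrm{KL}\big(q\,\|\,p_{c,v}(\cdot|Y)\big).
\end{aligned}\tag{2}
$$

*EVB-PCA* minimizes $F$ over $c$, $v$ and $q=q(A)q(B)$. *Simple-EVB-PCA* further requires $q=\prod_hq(a_h)q(b_h)$. We call a minimizer $(\hat q,\hat c,\hat v)$ a *global solution* and denote its value by $\hat F$. Hats on $A,B,a_h,b_h$ denote posterior means.

The PCA subspace is the span of the vectors $\hat c_h\hat b_h$. The learned signal-to-noise ratio per row is

$$
\lambda_h=d\,\hat c_h^2/\hat v .
$$

## 3. Behavior of EVB-PCA with Missing Values

Suppose that $(\theta^*,U^*,Y)$ is drawn from (1) with hyperparameters $(c^*,v^*)$, where exactly $H^*$ entries of $c^*$ are positive. Let $p^*=p_{c^*,v^*}$, and define

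$$
\lambda^*=d\,(c^*_{H^*})^2/v^*,\qquad K=1+(c_1^*)^2/v^*,\qquad \ell=\log(3nK).
$$

Put $\omega=\sqrt{d/n}$ in general, and $\omega=\max\{\sqrt{d/n},\,1/(K\ell^2)\}$ if $\Omega$ is scattered.

**Theorem 1** *For each $\beta\ge1$ there is a constant $C_0$ with the following property. Let $\Omega$ be $\beta$-balanced, let $0<\delta<1$, and put*

$$
\varepsilon=C_0\ell^2\left\{\frac{(H^*)^2}{\delta}\Big(\frac1d+\frac1{\lambda^*}\Big)+\frac Hn\right\},
$$

*where the first term is zero if $H^*=0$. Assume that*

$$
\max(H^*,1)\le H\le\frac d{C_0\ell^2},\qquad \varepsilon\le\ell^{-C_0(H^*+1)}. \tag{3}
$$

*Then, with probability at least $1-\delta-1/n$, both EVB-PCA and simple-EVB-PCA have global solutions, and every such solution satisfies the following.*

*(i) We have $\lambda_h\ge1/\varepsilon$ for $h\le H^*$, and $\sum_{h>H^*}\lambda_h\le\varepsilon$. The first $H^*$ estimated loading vectors are linearly independent.*

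*(ii) If also $\varepsilon\le\omega/C_0$, then $\hat c_h=0$ for all $h>H^*$. The PCA subspace has dimension exactly $H^*$.*

*(iii) We have $|\hat F+\log p^*(Y)|\le\varepsilon n$, and*

$$
\frac{\mathbb E_{\hat q}\|U-U^*\|_\Omega^2}{|\Omega|\,v^*}+\Big|\frac{\hat v}{v^*}-1\Big|\le\frac{C_0(H^*+1)\ell}d .
$$

Taking $\delta=1/\ell$ gives a simpler statement.

**Corollary 1** *Fix $H^*$ and $\beta$, and let $\Pi$ be a sufficiently large power of $\ell$. Let $\Omega$ be $\beta$-balanced and $\max(H^*,1)\le H\le d/\Pi$. The following hold for both methods with probability tending to one as $n\to\infty$.*

1. *If $\min(d,\lambda^*)\ge\Pi$, exactly $H^*$ components have $\lambda_h>1$.*
2. *If $\min(d,\lambda^*)\ge\Pi\sqrt{n/d}$, exactly $H^*$ components are nonzero.*
3. *If $\Omega$ is scattered and $\min(d,\lambda^*)\ge\Pi K$, exactly $H^*$ components are nonzero.*
4. *If $H^*=0$, all components are zero.*

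When a constant fraction of the entries is observed, item 2 requires only a polylogarithmic $\lambda^*$. This is optimal up to the logarithmic factor, since a component with $\lambda^*$ below a constant cannot be consistently detected even from complete data (Onatski et al., 2013).

## 4. Analysis of the Free Energy

In this section, we show that a global solution contains no component near the noise level.

By rescaling, we take $v^*=1$. We write $r=H^*$. The letter $C$ denotes constants depending only on $\beta$, and $C_0$ is chosen last. Condition (3) gives $n\ge\ell^{C_0}$, $\ell\ge\log C_0$ and $r\le\ell$. For $r\ge1$ we also have $\lambda^*\ge1/\varepsilon$.

"With high probability" means with probability at least $1-n^{-2}$. We use a bounded number of such events and work on their intersection. In particular, Gaussian tail bounds give, with high probability,

$$
\big|\|Z\|_\Omega^2-|\Omega|\big|\le Cn\ell,\qquad \|a_h^*\|^2+\|b_h^*\|^2\le4n,\qquad \sum_{m\in\Omega_l}Y_{lm}^2,\ \sum_{l\in\Omega_m}Y_{lm}^2\le CK\ell d \tag{4}
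$$

for all $h,l,m$. We repeatedly use the Donsker–Varadhan inequality

$$
\mathbb E_qG\le\mathrm{KL}(q\|\mu)+\log\mathbb E_\mu e^G. \tag{5}
$$

### 4.1. Structure of Global Solutions

The first lemma uses the sign-pattern argument of Srebro et al. (2005).

**Lemma 1** *With high probability, every matrix $X$ of rank at most $H$ satisfies $|Y_{lm}-X_{lm}|\ge1/2$ on at least $|\Omega|/4$ observed entries.*

*Proof.* Condition on $U^*$. The entries of $X-U^*$ are quadratic polynomials in $N=H(L+M)\le2|\Omega|/C_0$ variables. Such polynomials take at most $(C|\Omega|/N)^N\le e^{|\Omega|/400}$ sign patterns on $\Omega$, zeros included (Warren, 1968; Pollack & Roy, 1993).

Fix a pattern. Call an entry *opposed* if its sign is positive and $Z_{lm}\le-1/2$, or its sign is not positive and $Z_{lm}\ge1/2$. Opposed entries satisfy the required inequality. Entries are opposed independently with probability above $0.3$. By Hoeffding's inequality, fewer than a quarter are opposed with probability at most $e^{-|\Omega|/200}$. A union bound completes the proof. ∎

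Given $q(A)$, the optimal $q(B)$ has independent Gaussian rows, with

$$
P_l=I+v^{-1}\sum_{m\in\Omega_l}D\,\mathbb E_q[A_mA_m^\top]D,\qquad P_l\hat B_l=v^{-1}\sum_{m\in\Omega_l}Y_{lm}D\hat A_m. \tag{6}
$$

The precision matrix of $B_l$ is $P_l$ in EVB-PCA and its diagonal part in simple-EVB-PCA. The same holds for $A$, with matrices $P_m$. Write $(P_l)_{hh}=1+w_{lh}$ and $(P_m)_{hh}=1+w_{mh}$.

We may therefore minimize over Gaussians with independent rows. On a sublevel set of $F$, Lemma 1 confines $v$ to a compact subset of $(0,\infty)$. The KL term bounds the means, the covariances and their inverses. The variance of $U$ then bounds $c$. Hence global solutions exist.

At a global solution, $|\Omega|\hat v=\mathbb E_{\hat q}\|Y-U\|_\Omega^2$ and $2\hat F=|\Omega|\log(2\pi e\hat v)+2\mathrm{KL}(\hat q\|\phi)$.

Compare this with $c=c^*$ and the following $q$. For $h\le r$, center the entries at their true values with variance $1/(d(c_h^*)^2)$, and for $h>r$ use the prior. By (4), its expected squared residual is at most $\|Z\|_\Omega^2+Crn$, and its KL term is at most $Crn\ell$. Optimizing its $v$ and using Lemma 1, we obtain

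$$
\tfrac1{16}\le\hat v\le3,\qquad |\Omega|\hat v\le\|Z\|_\Omega^2+Crn\ell,\qquad \mathrm{KL}(\hat q\|\phi)\le C|\Omega|. \tag{7}
$$

**Lemma 2** *Every global solution has the following properties.*

*(a) $\mathbb E\|a_h\|^2=M$ and $\mathbb E\|b_h\|^2=L$. The sums $\sum_lw_{lh}$ and $\sum_mw_{mh}$ are at most $\beta\lambda_hn$. The quantities $\|\hat a_h\|^2$ and $\|\hat b_h\|^2$ are at most $n\min(1,\beta\lambda_h)$.*

*(b) $\log\lambda_1\le2\mathrm{KL}(\hat q\|\phi)\le2n\sum_h\log(1+\beta^2\lambda_h)$.*

*(c) If $\hat c_h>0$, then $\lambda_h\ge\omega/C$.*

*Proof.* (a) Replacing $(b_h,c_h)$ by $(tb_h,c_h/t)$ changes only the KL term. Stationarity at $t=1$ gives $\mathbb E\|b_h\|^2=L$, and likewise $\mathbb E\|a_h\|^2=M$. With $g=\hat c_h^2/\hat v$, it follows that

$$
\sum_lw_{lh}=g\sum_md_m\mathbb EA_{mh}^2\in[\lambda_hM,\ \beta\lambda_hM].
$$

Let $s_l=1/(1+w_{lh})$, the variance of $B_{lh}$ given the rest of its row. Put $x_l=\mathbb EB_{lh}^2-s_l\ge\hat B_{lh}^2$. Then

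$$
\sum_lx_l=\sum_l(1-s_l)\le n\min(1,\beta\lambda_h).
$$

Define $s_m$ and $y_m$ in the same way for $A$. The same bound holds.

(b) By (a), twice the KL term is the sum of the log-determinants of all row precision matrices. Each precision matrix dominates $I$, so its determinant is at least any diagonal entry. This gives the lower bound. The inequalities of Hadamard and Jensen give the upper bound.

(c) Since $\omega\le1$, we may assume $\lambda_h\le1$. Let $T=g\sum_\Omega\mathbb EB_{lh}^2\,\mathbb EA_{mh}^2$. Delete component $h$ by setting $c_h=0$ and replacing $(a_h,b_h)$ with an independent prior draw.

The residual term is quadratic in $c_h$ and stationary at $\hat c_h$, so its contribution to $2F$ increases by $T$. By the chain rule and (a), twice the KL term decreases by $\sum_l\log(1+w_{lh})+\sum_m\log(1+w_{mh})$. Optimality and $\log(1+w)\ge w/(1+w)$ give

$$
T\ge\sum_lw_{lh}s_l+\sum_mw_{mh}s_m.
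$$

Expanding $T=g\sum_\Omega(x_l+s_l)(y_m+s_m)$ turns this into

$$
\sum_\Omega x_ly_m\ge\sum_\Omega s_ls_m\ge nd/C. \tag{8}
$$

The last step holds because, by (a) and Markov's inequality, $w_{lh}+w_{mh}\le C$ on half of $\Omega$. The left side of (8) is at most $X^2$, where $X=\beta\lambda_hn$. Thus $\lambda_h\ge\sqrt{d/n}/C$.

Now let $\Omega$ be scattered. Equation (6) gives $\|\hat B_l\|^2\le\hat v^{-1}\sum_{m\in\Omega_l}Y_{lm}^2$, and posterior variances are at most one. By (4), all $x_l$ and $y_m$ are at most $u=\min(X,CK\ell d)$. Put $t=\lceil X/u\rceil\le2X/u$.

The extreme points of $\{0\le z_i\le1,\ \sum z_i\le t\}$ are indicator vectors of sets of size at most $t$. Hence

$$
\sum_\Omega x_ly_m\le\beta u^2(t^2d/n+t\log n)\le Cnd\,(\lambda_h^2+K\ell^2\lambda_h).
$$

Together with (8), this gives $\lambda_h\ge1/(CK\ell^2)$. ∎

**Rounding.** Round $\hat v$ and each positive $\hat c_h$ upward to the nearest number $e^{j/n}$ with $j\in\mathbb Z$. Rescale $b_h$ so that $U$ is unchanged. We call the result $(q,c,v)$ the *rounded solution*, and keep $\lambda_h$ and $w_{mh}$ at their original values.

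By stationarity, rounding increases $F$ by at most $HL/n^2+|\Omega|/(4n^2)\le2$. By (7) and Lemma 2, only $|j|\le Cn^3$ can occur. Thus $(c,v)$ belongs to a deterministic grid of at most $e^{CH\ell}$ points.

### 4.2. Approximation Error of a Fitted Component

The next lemma bounds the amount by which $F$ would fall if $B$ were integrated out exactly given $A$, as in PB-PCA. It is a rigorous counterpart of the reaction term of Thouless et al. (1977).

**Lemma 3** *For any set $\mathcal J$ of components, put $\lambda=\sum_{h\in\mathcal J}\lambda_h$. The rounded solution satisfies*

$$
\mathrm{KL}\big(q\,\|\,p_{c,v}(\cdot|Y)\big)\ge\frac nC\,\frac\lambda{(1+\lambda)^2}.
$$

*Proof.* Assume $\lambda>0$. Given $A$ and $Y$, the exact posterior of $B$ is Gaussian with independent rows. The chain rule, followed by (5) with linear $G$, gives

$$
2\mathrm{KL}\big(q\,\|\,p_{c,v}(\cdot|Y)\big)\ge\sum_l\mathbb E_q\,\xi_l^\top\Lambda_l^{-1}\xi_l, \tag{9}
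$$

where

$$
\Lambda_l=I+v^{-1}\sum_{m\in\Omega_l}DA_mA_m^\top D,\qquad 
\xi_l=v^{-1}\sum_{m\in\Omega_l}(Y_{lm}-\hat B_l^\top DA_m)DA_m-\hat B_l.
$$

Let $I_{\mathcal J}$ be the coordinate projection onto $\mathcal J$. Put $D_{\mathcal J}=DI_{\mathcal J}$ and $\tau=\mathrm{tr}\,D_{\mathcal J}^2\ge\lambda/(16d)$. Define

$$
w_m=\sum_{h\in\mathcal J}w_{mh},\qquad w_l=v^{-1}\sum_{m\in\Omega_l}\mathbb E\|D_{\mathcal J}A_m\|^2.
$$

The $\mathcal J$-block of the precision of $A_m$ is $I$ plus a positive semidefinite matrix of trace $w_m$. Therefore $\mathrm{Cov}(A_m)\succeq I_{\mathcal J}/(1+w_m)$. We can write $A_m=\bar A_m+\zeta_m$, where all summands are independent Gaussians and $\zeta_m\sim\mathcal N(0,I_{\mathcal J}/(1+w_m))$. Set

$$
\rho_{lm}=Y_{lm}-\hat B_l^\top D(I+D_{\mathcal J}^2/\tau)\bar A_m,\qquad \psi_l=\sum_{m\in\Omega_l}\rho_{lm}D\zeta_m.
$$

Only the part of $\xi_l$ that is linear in $\zeta$ is correlated with $\psi_l$. That part is

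$$
v^{-1}\sum_{m\in\Omega_l}\big\{(Y_{lm}-\hat B_l^\top D\bar A_m)D\zeta_m-(\hat B_l^\top D\zeta_m)D\bar A_m\big\}.
$$

Consequently,

$$
v\,\mathbb E\,\xi_l^\top\psi_l=\mathbb E\|\psi_l\|^2=\tau\sum_{m\in\Omega_l}\frac{\mathbb E\rho_{lm}^2}{1+w_m}=:Q_l.
$$

Since $\psi_l$ is supported on $\mathcal J$,

$$
\psi_l^\top\Lambda_l\psi_l\le\|\psi_l\|^2\Big(1+v^{-1}\sum_{m\in\Omega_l}\|D_{\mathcal J}A_m\|^2\Big).
$$

Gaussian hypercontractivity states that $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ for polynomials of degree $j$. With the Cauchy–Schwarz inequality, it gives $\mathbb E\psi_l^\top\Lambda_l\psi_l\le27Q_l(1+w_l)$. Hence

$$
\sum_l\mathbb E\,\xi_l^\top\Lambda_l^{-1}\xi_l\ge\sum_{l:Q_l>0}\frac{(\mathbb E\xi_l^\top\psi_l)^2}{\mathbb E\psi_l^\top\Lambda_l\psi_l}\ge\frac\tau C\,\mathbb E\sum_\Omega\frac{\rho_{lm}^2}{(1+w_l)(1+w_m)}.
$$

By Lemma 2(a), $w_l+w_m\le C\lambda$ on seven eighths of $\Omega$. For every $\bar A$, the matrix $\rho$ is $Y$ minus a matrix of rank at most $H$. By Lemma 1, the last sum is thus at least $|\Omega|/(C(1+\lambda)^2)$. Since $\tau|\Omega|\ge\lambda n/16$, the claim follows from (9). ∎

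### 4.3. Approximation Error of the True Model

**Lemma 4** *With probability at least $1-\delta$, both methods satisfy*

$$
\hat F+\log p^*(Y)\le Cr^2\ell^2n\,(1/d+1/\lambda^*)/\delta.
$$

*Proof.* If $r=0$, take $q=\phi$, $c=0$ and $v=1$. Otherwise, keep only the first $r$ components. In this proof, $A$ and $B$ denote the true factors, with $c^*$ absorbed into $B$. Thus $B_l\sim\mathcal N(0,\Gamma)$, where $\Gamma=\mathrm{diag}((c_h^*)^2)$ and $\mathrm{tr}\,\Gamma^{-1}\le rd/\lambda^*$. Put

$$
\kappa=r^2(1/d+1/\lambda^*),\qquad \Psi=\sum_l\log\det(d_l\Gamma)+\sum_m\log\det(d_m\Gamma).
$$

*Upper bound on the free energy.* Let $q^*$ have independent Gaussian rows with distributions

$$
\mathcal N\Big(B_l+\frac1{d_l}\sum_{m\in\Omega_l}Z_{lm}A_m,\ \frac I{d_l}\Big),\qquad 
\mathcal N\Big(A_m+\frac{\Gamma^{-1}}{d_m}\sum_{l\in\Omega_m}Z_{lm}B_l,\ \frac{\Gamma^{-1}}{d_m}\Big).
$$

It is admissible for both methods, and $2\mathbb E\,\mathrm{KL}(q^*\|\phi)\le\Psi+Cn\kappa$.

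Fix $(l,m)\in\Omega$ and write $z=Z_{lm}$. A draw of the two corresponding rows has the form $B_l+zA_m/d_l+u$ and $A_m+z\Gamma^{-1}B_l/d_m+u'$. Here $u,u',z,A_m,B_l$ are independent and centered, with $\mathrm{Cov}(u)\preceq2I/d_l$ and $\mathrm{Cov}(u')\preceq2\Gamma^{-1}/d_m$. The residual at this entry is

$$
\Big\{z\Big(1-\frac{\|A_m\|^2}{d_l}-\frac{B_l^\top\Gamma^{-1}B_l}{d_m}\Big)-\frac{z^2A_m^\top\Gamma^{-1}B_l}{d_ld_m}\Big\}
-u^\top\Big(A_m+\frac{z\Gamma^{-1}B_l}{d_m}\Big)-u'^\top\Big(B_l+\frac{zA_m}{d_l}\Big)-u^\top u'.
$$

These four terms are orthogonal. Up to additive errors $C\kappa/d$, their second moments are at most $1-2r/d_l-2r/d_m$, $2r/d_l$, $2r/d_m$ and $0$. Summing over $\Omega$ gives

$$
2\mathbb EF(q^*,c^*,1)\le|\Omega|\log(2\pi e)+\Psi+Cn\kappa. \tag{10}
$$

*Lower bound on the entropy.* Writing $\mathsf I$ for mutual information, we have

$$
-2\mathbb E\log p^*(Y)=|\Omega|\log(2\pi e)+2\mathsf I(B;Y|A)+2\mathsf I(A;Y). \tag{11}
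$$

For $N\ge d$ independent standard Gaussian vectors $g_i\in\mathbb R^r$, the Bartlett decomposition and $\mathbb E\log\chi_j^2\ge\log(j-2)$ give

$$
\mathbb E\log\det\sum_ig_ig_i^\top\ge r\log N-Cr^2/d. \tag{12}
$$

Since the model is linear and Gaussian given $A$, it follows that $2\mathsf I(B;Y|A)\ge\sum_l\log\det(d_l\Gamma)-Cn\kappa$.

For the last term in (11), apply the chain rule in a uniformly random order:

$$
\mathsf I(A;Y)=\sum_m\int_0^1\mathbb E_J\,\mathsf I(A_m;Y|A_J)\,dt.
$$

Here $J$ contains each column other than $m$ independently with probability $t$. Let $t\ge t_0=Cr\ell/d$. By Chernoff's inequality and the Gaussian singular value bound recalled in Section 5.1, with probability at least $1-1/n$ every row satisfies

$$
\sum_{j\in\Omega_l\cap J}A_jA_j^\top\succeq(td/8)I.
$$

Condition on such $J$ and $A_J$. Apply least squares to the columns in $J$, and add independent Gaussian noise. This produces observations $B_l+\mathcal N(0,\nu I)$ with $\nu=8/(td)$.

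Given these observations, $B_l$ has covariance at most $\nu I$. Its conditional means $\mu_l$ are independent, with distribution $\mathcal N(0,\Gamma^2(\Gamma+\nu I)^{-1})$. Conditionally, $Y_{lm}$ equals $\mu_l^\top A_m$ plus an error of variance at most $1+r\nu$. The errors are uncorrelated with $A_m$ and with each other.

The best linear estimate of $A_m$ therefore has error covariance at most $(I+\sum_{l\in\Omega_m}\mu_l\mu_l^\top/(1+r\nu))^{-1}$. By data processing, the Gaussian maximum entropy bound and (12), twice the conditional information is at least

$$
\log\det(d_m\Gamma)-\nu\,\mathrm{tr}\,\Gamma^{-1}-r^2\nu-Cr^2/d\ \ge\ \log\det(d_m\Gamma)-C\kappa/t.
$$

In all other cases the information is nonnegative. Since $0\le\log\det(d_m\Gamma)\le Cr\ell$, integration gives

$$
2\mathsf I(A;Y)\ge\sum_m\log\det(d_m\Gamma)-Cn\kappa\ell^2.
$$

Thus (10) and (11) yield $\mathbb E[F(q^*,c^*,1)+\log p^*(Y)]\le Cn\kappa\ell^2$. This random variable is nonnegative by (2), so Markov's inequality completes the proof. ∎

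### 4.4. Strong and Weak Components

The next lemma is the standard change of measure of PAC-Bayesian analysis (e.g., Zhang, 2006). Put $\mathcal E=C\varepsilon n/C_0$ with a sufficiently large $C$.

**Lemma 5** *Assign to each grid point at most three deterministic sets $\mathcal B$ of parameters. With high probability, on the event of Lemma 4, every rounded solution and each set assigned to its grid point satisfy*

$$
|F(q,c,v)+\log p^*(Y)|\le\mathcal E,\qquad \mathrm{KL}\big(q\,\|\,p_{c,v}(\cdot|Y)\big)\le\mathcal E,\qquad q(\mathcal B)\log\frac1{\phi(\mathcal B)}\le\mathcal E.
$$

*Proof.* Null sets can be ignored. Let $G=0$ or $G=\mathbf 1_{\mathcal B}\log(1/\phi(\mathcal B))$. The ratio

$$
\int e^Gp_{c,v}(Y|\theta)\,d\phi\ \Big/\ p^*(Y)
$$

has expectation at most $2$. With high probability, all these ratios are at most $e^{CH\ell}$. For $G=0$, equation (2) gives

$$
0\le\mathrm{KL}\big(q\,\|\,p_{c,v}(\cdot|Y)\big)\le F(q,c,v)+\log p^*(Y)+CH\ell.
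$$

For the other choices, (5) bounds $\mathbb E_qG$ by the same right side. Now apply Lemma 4. ∎

Lemmas 3 and 5 show that every sum $\lambda=\sum_{h\in\mathcal J}\lambda_h$ satisfies $\lambda/(1+\lambda)^2\le\varepsilon/4$. Hence no such sum lies in $(\varepsilon,1/\varepsilon)$. Adding the small components one at a time cannot cross this interval. There is therefore an integer $k$ with

$$
\lambda_1,\dots,\lambda_k\ge1/\varepsilon,\qquad\sum_{h>k}\lambda_h\le\varepsilon. \tag{13}
$$

We call the first $k$ components *strong* and the others *weak*.

## 5. Counting the Strong Components

It remains to prove that $k=r$. For a general pattern, the fitted factors need not align with the true ones. We instead compare the volumes of the two models at two resolutions. Throughout, $\eta=1/\ell$.

### 5.1. Typical Parameters

Fix a set $J$ of at most $2\eta M$ columns with $|\Omega_l\cap J|\ge\eta d/2$ for all $l$. Selecting columns independently with probability $\eta$ shows that such a set exists. Define

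$$
\begin{aligned}
S&=\Big\{l:\sum_{m\in\Omega_l\cap J}A_mA_m^\top\succeq\frac{\eta d}8I,\quad\sum_{m\in\Omega_l}A_mA_m^\top\preceq4\beta dI\Big\},\\
T&=\Big\{m:\sum_{l\in\Omega_m\cap S}B_lB_l^\top\succeq\frac d8I\Big\},\\
\mathcal W&=\{\theta:|S^c|+|T^c|\le(2\beta+2)\eta n\}.
\end{aligned}
$$

We use two published facts.

- The singular values of an $N\times H$ standard Gaussian matrix, $N\ge H$, lie within $\sqrt H+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- Let $f_i\ge0$ be functions of independent variables, with each variable entering at most $j$ functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^j)^{1/j}$ (Finner, 1992).

**Lemma 6** $\ \phi(\mathcal W^c)\le2e^{-\eta^2n/C}$.

*Proof.* By (3) and the first fact, $\phi(l\notin S)\le4e^{-\eta d/64}$. Each $A_m$ affects at most $\beta d$ rows. The second fact gives

$$
\mathbb E\exp\big(\eta|S^c|/(64\beta)\big)\le5^{n/d}.
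$$

Since $d\ge C_0/\eta^2$, we have $|S^c|\le\eta n$ outside probability $e^{-\eta^2n/C}$.

Condition on such an $A$. Counting observed entries shows that at most $2\beta\eta n$ columns have $|\Omega_m\cap S|<d/2$. Each other column lies outside $T$ with probability at most $2e^{-d/64}$. The same argument shows that at most $\eta n$ of them do so, outside probability $e^{-\eta^2n/C}$. ∎

### 5.2. Comparison of Volumes

For $s\ge1$, call $c$ *$(k,s)$-split* if $dc_h^2\ge s$ for $h\le k$ and $\sum_{h>k}dc_h^2\le1$. For such $c$, define

$$
f_c(s)=\sum_{h\le k}\log\frac{dc_h^2}s,\qquad 
\mathcal S(c)=\big\{BDA^\top:\|a_h\|^2+\|b_h\|^2\le32\beta n\min(1,dc_h^2)\ \text{for all }h\big\}.
$$

**Lemma 7** *Let $c$ be $(k,s)$-split and $c'$ be $(k',s)$-split, and put $j=k+k'+1$. Let $\mathcal B_s(c,c')$ consist of those $\theta\in\mathcal W$ for which $B\,\mathrm{diag}(c)A^\top$ is within squared $\Omega$-distance $jns$ of $\mathcal S(c')$. Then*

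$$
\log\phi(\mathcal B_s(c,c'))\le\frac{L+M}2\big(f_{c'}(s)-f_c(s)\big)+C\eta nf_c(s)+Cjn\log\ell.
$$

*Proof.* We cover $\mathcal S(c')$ by balls and then bound the probability of each ball.

*Covering.* Let $\theta_0$ represent $U_0\in\mathcal S(c')$. Let $\mu$ be the Gaussian centered at $\theta_0$ with independent entries, of variance $s/(dc_h'^2)$ for $h\le k'$ and variance one otherwise. Forming $U$ with $c'$, balance gives

$$
\mathbb E_\mu\|U-U_0\|_\Omega^2\le C(k'+1)ns.
$$

Moreover,

$$
\log\frac{d\mu}{d\phi}(\theta)\le\frac{L+M}2f_{c'}(s)+\frac12\|\theta_{\le k'}\|^2+|\langle\theta_{0,>k'},\theta_{>k'}\rangle|,
$$

where subscripts select components. The last two terms have total $\mu$-expectation at most $C(k'+1)n$.

Apply Markov's inequality to both bounds. The ball of squared radius $C(k'+1)ns$ about $U_0$ then has prior probability at least $1/\mathcal N$, where

$$
\log\mathcal N=\tfrac12(L+M)f_{c'}(s)+C(k'+1)n.
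$$

At most $\mathcal N$ such balls can be disjoint. A maximal packing therefore covers the required neighborhood of $\mathcal S(c')$ by at most $\mathcal N$ balls of squared radius $\Delta=Cjns$.

*Probability of one ball.* The lemma is trivial for $k=0$, so let $k\ge1$. Form $U$ with $c$. Fix a ball, the components $h>k$, the rows $A_J$, and one of the $2^{L+M}$ possible values of $(S,T)$.

Take $\theta,\theta'\in\mathcal W$ consistent with these choices, with both images in the ball. Put $x_l=D(B_l-B_l')$ and $y_m=D(A_m-A_m')$. Then

$$
(U-U')_{lm}=x_l^\top A_m+B_l'^\top y_m,\qquad\|U-U'\|_\Omega^2\le4\Delta.
$$

Since $y_m=0$ on $J$, the definition of $S$ gives $\sum_{l\in S}\|x_l\|^2\le32\Delta/(\eta d)$. The definitions of $T$ and $S$ then give

$$
\frac d8\sum_{m\in T}\|y_m\|^2\le8\Delta+8\beta d\sum_{l\in S}\|x_l\|^2.
$$

Consider the first $k$ coordinates of the $N=|S|+|T\setminus J|$ rows in $B_S$ and $A_{T\setminus J}$. We have shown that they lie in a translate of the ellipsoid

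$$
\Big\{z:\sum_{i\le N,\,h\le k}c_h^2z_{ih}^2\le C\ell\Delta/d\Big\}.
$$

The Gaussian density is at most one. Bounding the probability by the volume gives

$$
\prod_{h\le k}\Big(\frac{C\ell\Delta}{kNdc_h^2}\Big)^{N/2}\le\exp\Big(-\frac N2f_c(s)+Cjn\log\ell\Big).
$$

Here we used $N\ge L+M-C\eta n\ge n/C$ and $k\log(j/k)\le j$. Integrate over the fixed coordinates, and sum over $(S,T)$ and the $\mathcal N$ balls. ∎

### 5.3. Proof of Theorem 1

Let $s_1=\ell^2$ and $s_2=\varepsilon^{-1/2}$. By (7) and (13), the rounded $c$ is $(k,s_i)$-split for $i=1,2$. The true $c^*$ is $(r,s_i)$-split.

In Lemma 5, assign the sets $\mathcal W^c$, $\mathcal B_{s_1}(c,c^*)$ and $\mathcal B_{s_2}(c,c^*)$ to each grid point that is split at level $s_2$. Lemma 6 gives $q(\mathcal W^c)\le\eta$. It also gives $\theta^*\in\mathcal W$ with high probability.

**Step 1: The learned variances are polynomially bounded.** On $\mathcal W$, the set $T$ is nonempty, so $\sum_{l\in S}B_{l1}^2\ge d/8$. Hence

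$$
\|U\|_\Omega^2\ge(\eta d/8)\sum_{l\in S}\|DB_l\|^2\ge c_1^2.
$$

By (4) and (7), $\mathbb E_q\|U\|_\Omega^2\le2\|Y\|_\Omega^2+2|\Omega|\hat v\le e^{C\ell}$. Since $q(\mathcal W)\ge1/2$, we get $dc_1^2\le e^{C\ell}$. With Lemma 2(b) and (13), this yields

$$
f_c(s_i)\le Ck\ell,\qquad\mathrm{KL}(q\|\phi)\le C(k+1)n\ell. \tag{14}
$$

Also, $f_{c^*}(s_i)\le r\ell$.

**Step 2: The fit is close to the truth.** Put $V=U-U^*$. For fixed $\theta$, $\theta^*$ and $c$, the variable $\exp(\langle Z,V\rangle_\Omega/2-\|V\|_\Omega^2/8)$ has mean one. With high probability, its prior integral is at most $e^{CH\ell}$ at every grid point. By (5),

$$
|\Omega|\hat v=\mathbb E_q\|Z-V\|_\Omega^2\ge\|Z\|_\Omega^2+\tfrac12\mathbb E_q\|V\|_\Omega^2-4\mathrm{KL}(q\|\phi)-CH\ell.
$$

Put $j=k+r+1$. Together with (7) and (14), this gives

$$
\mathbb E_q\|U-U^*\|_\Omega^2+\big||\Omega|\hat v-\|Z\|_\Omega^2\big|\le Cjn\ell. \tag{15}
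$$

**Step 3: The dimensionalities agree.** By (4), $U^*\in\mathcal S(c^*)$. Equation (15) and Markov's inequality give $q(\mathcal B_{s_i}(c,c^*))\ge1/2$. By Lemma 5,

$$
\phi(\mathcal B_{s_i}(c,c^*))\ge e^{-2\mathcal E}\ge e^{-n}.
$$

Conversely, Lemma 2(a) shows that $\mathbb E_qU\in\mathcal S(c)$. By (15) and Jensen's inequality, $\theta^*\in\mathcal B_{s_i}(c^*,c)$. The grid generates at most $2e^{CH\ell}$ sets of this form. With high probability, $\theta^*$ avoids all those of prior probability below $e^{-n}$. Thus

$$
\phi(\mathcal B_{s_i}(c^*,c))\ge e^{-n}.
$$

Applying Lemma 7 in both directions and using (14), we obtain

$$
|f_c(s_i)-f_{c^*}(s_i)|\le Cj\log\ell\qquad(i=1,2).
$$

Subtracting the two resolutions cancels the component strengths:

$$
|k-r|\log(s_2/s_1)\le Cj\log\ell.
$$

If $k\ne r$, then $j\le2(r+1)|k-r|$, and so $\log(s_2/s_1)\le C(r+1)\log\ell$. This contradicts (3) for large $C_0$. Hence $k=r$, and (13) gives the inequalities in (i).

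**Step 4: The loading vectors are independent.** On $\mathcal W$, summing the inequalities that define $T$ gives $B^\top B\succeq|T|I/(8\beta)$. Thus $\mathbb E_qB^\top B\succeq nI/C$.

Since $\mathbb E_q|S^c|\le C\eta n$, all but $C\eta n$ rows satisfy $q(l\in S)\ge1/2$. For these rows, (6) gives $P_l\succeq I+(\eta/16)\,\mathrm{diag}(\lambda_h)$. The covariance of their strong coordinates is therefore at most $(16\varepsilon/\eta)I\preceq\eta I$. Every other row has covariance at most $I$. Rounding preserves these bounds.

The strong block of $\hat B^\top\hat B=\mathbb E_qB^\top B-\sum_l\mathrm{Cov}(B_l)$ consequently dominates $(1/C-C\eta)nI\succ0$. This completes (i).

Part (ii) follows from (i) and Lemma 2(c). Part (iii) follows from Lemma 5, (15) and (4). The total failure probability is at most $\delta+Cn^{-2}\le\delta+1/n$. ∎

## 6. Discussion

### 6.1. Dimensionality Selection without Completion

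Let $\Omega$ consist of two equal diagonal blocks. Changing the signs of both factors in one block preserves the data and the prior, but negates every unobserved entry. The exact posterior mean of each missing entry is therefore zero. Moreover, filling the missing entries with zeros turns the signal into a matrix of rank $2H^*$.

Corollary 1 nevertheless applies, and the global solution keeps exactly $H^*$ components.

### 6.2. Role of the Independence Constraints

Independence between $A$ and $B$ drives the selection. By Lemma 3, it costs order $n$ in free energy whenever a component has $\lambda_h\asymp1$. By Lemma 4, it costs much less for the true model.

Column-wise independence adds little. By Theorem 1(iii), the optimal free energies of the two methods differ by at most $2\varepsilon n$. This supports the recommendation of Nakajima et al. (2011) for incomplete data.

### 6.3. Limitations

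Theorem 1 concerns global solutions and does not show that the usual iteration finds one. It averages over Gaussian true factors and requires a balanced pattern that does not depend on the data. Condition (3) permits only slowly growing $H^*$ and excludes $H=\min(L,M)$. For complete data, the conditions of Nakajima et al. (2015) are sharper. We do not know whether the extra condition in part (ii) is necessary.

## 7. Conclusion

We proved that the global solutions of EVB-PCA and simple-EVB-PCA identify the true dimensionality from incomplete data, under the conditions summarized in Table 1.

*Table 1.* Sufficient conditions up to powers of $\ell$, for Gaussian factors, fixed $H^*$, and $H$ below $d$ by a power of $\ell$.

| Pattern | Observations per row | Signal $\lambda^*$ | Surplus components |
|---|---|---|---|
| Any balanced | $d\gg1$ | $\gg1$ | Negligible in total |
| Any balanced | $d\gg n^{1/3}$ | $\gg\sqrt{n/d}$ | Exactly zero |
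| Balanced and scattered | $d\gg K$ | $\gg K$ | Exactly zero |

Unbalanced patterns, sharp constants and efficient global optimization remain open.

## References

Alquier, P. and Ridgway, J. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 2020.

Ashraphijuo, M., Wang, X., and Aggarwal, V. Rank determination for low-rank data completion. *JMLR*, 2017.

Babacan, S. D., Luessi, M., Molina, R., and Katsaggelos, A. K. Sparse Bayesian methods for low-rank matrix estimation. *IEEE Trans. Signal Processing*, 2012.

Bhojanapalli, S. and Jain, P. Universal matrix completion. *ICML*, 2014.

Bishop, C. M. Variational principal components. *ICANN*, 1999.

Bordenave, C., Coste, S., and Nadakuditi, R. R. Detection thresholds in very sparse matrix completion. *Foundations of Computational Mathematics*, 2023.

Chérief-Abdellatif, B.-E. Consistency of ELBO maximization for model selection. *AABI*, 2019.

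Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

Keshavan, R. H. and Oh, S. A gradient descent algorithm on the Grassman manifold for matrix completion. arXiv:0910.5260, 2009.

Lim, Y. J. and Teh, Y. W. Variational Bayesian approach to movie rating prediction. *KDD Cup and Workshop*, 2007.

Nakajima, S., Sugiyama, M., and Babacan, D. On Bayesian PCA: Automatic dimensionality selection and analytic solution. *ICML*, 2011.

Nakajima, S., Sugiyama, M., Babacan, S. D., and Tomioka, R. Global analytic solution of fully-observed variational Bayesian matrix factorization. *JMLR*, 2013.

Nakajima, S., Tomioka, R., Sugiyama, M., and Babacan, S. D. Condition for perfect dimensionality recovery by variational Bayesian PCA. *JMLR*, 2015.

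Onatski, A., Moreira, M. J., and Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 2013.

Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

Raiko, T., Ilin, A., and Karhunen, J. Principal component analysis for large scale problems with lots of missing values. *ECML*, 2007.

Saade, A., Krzakala, F., and Zdeborová, L. Matrix completion from fewer entries: Spectral detectability and rank estimation. *NIPS*, 2015.

Srebro, N., Alon, N., and Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS 17*, 2005.

Thouless, D. J., Anderson, P. W., and Palmer, R. G. Solution of 'Solvable model of a spin glass'. *Philosophical Magazine*, 1977.

Tipping, M. E. and Bishop, C. M. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 1999.

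Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
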